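# Chaos at all long delays in a feedback-evolving game with weak punishment and nearly balanced harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cooperators return a share of their harvest to a common resource and the return takes effect late, cooperation and resource can oscillate periodically. We ask whether the delay can also make them unpredictable. We study the time-delayed feedback-evolving game of Yan, Chen, Qiu and Szolnoki without changing its equations. We assume that punishment is sufficiently weak and that the growth rate of the resource is sufficiently close to the harvesting rate. We prove that the game is then chaotic for every sufficiently long delay. Its topological entropy per unit time lies between two positive constants that do not depend on the delay, so the entropy per delay interval is proportional to the delay. The chaotic solutions are trains of short bursts of cooperation, whose timing can encode any binary sequence. The proof is analytical. We do not show that these solutions attract typical initial states.

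*Keywords*: cooperation, common-pool resource, feedback-evolving game, time delay, chaos, topological entropy

## 1. Introduction

The users of a common resource change its state, and its state changes their incentives. Feedback-evolving games describe this loop by coupling replicator dynamics to an equation for the environment [1–3]. With two strategies, one resource and instantaneous feedback, such a model is a planar differential equation. It may oscillate, but it cannot be chaotic.

Yan *et al.* [4] let the reinvestment of cooperators reach the resource after a delay. For a fixed contribution, they found that the delay does not affect stability. For a contribution proportional to the harvest, they found a Hopf bifurcation at a critical delay. This analysis is local. It leaves open whether a long delay only produces cycles, which a manager could still forecast, or also produces irregular dynamics.

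Related work suggests the second possibility. Chaos has been observed numerically in other delayed eco-evolutionary games [5, 6] and in discrete-time ones [7]. Proofs of chaos for a given delay equation are difficult, however. The classical constructions use feedback functions designed for the purpose [8, 9]. Chaos in the Mackey–Glass equation was proved only recently, with computer assistance and near one parameter value [10]. For long delays, simulations going back to Farmer [11] indicate a stronger property, namely that the entropy per unit time stays of order one as the delay grows. A horseshoe that makes one binary choice every few delays does not give this property. The number of independent choices per delay must be proportional to the delay.

Here we prove this property, for topological entropy, in the model of [4] with proportional reinvestment. The result holds for weak punishment, near the border between the moderately and rapidly growing resource pools of [4], and on both sides of that border. To our knowledge it is the first proof of chaos in a time-delayed feedback-evolving game.

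The mechanism is specific to proportional reinvestment. Successive returns compound, so the resource records how many times in a row it has been reinvested. The proof also borrows three general ideas. We view a long delay interval as a spatial domain [12]. We continue symbolic solutions from a limit in which they decouple, as in the anti-integrable method [13]. Finally, we control neutral directions by choosing symbols, as in the theory of blenders [14].

## 2. Model and Methods

Let $x$ be the fraction of cooperators among $N$ users. Let $y$ be the amount of a resource with intrinsic growth rate $r$ and carrying capacity $R_{\rm m}$. Each user harvests $b_{\rm m}y/R_{\rm m}$ per unit time. Cooperators return a share $\alpha\in(0,1]$ of their harvest, which takes effect after a delay $\tau$. Defectors pay a fine $\beta$ with probability $p$. With $e_D=Nb_{\rm m}/R_{\rm m}$ and $e_C=(1-\alpha)e_D$, the model of [4] is

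$$
\begin{aligned}
\dot x&=x(1-x)\Big(p\beta-\frac{\alpha b_{\rm m}y}{R_{\rm m}}\Big),\\
\dot y&=ry\Big(1-\frac y{R_{\rm m}}\Big)-e_Dy+\alpha e_D\,x(t-\tau)\,y(t-\tau).
\end{aligned}\tag{1}
$$

Assume $r>e_C$. Let $n$ be $y$ divided by its fully cooperative equilibrium value $R_{\rm m}(1-e_C/r)$. Measuring $t$ and $\tau$ in units of $1/(r-e_C)$, we obtain

$$
\dot x=\kappa x(1-x)(q-n),\qquad \dot n=n(\nu-n)+f,\qquad f(t)=(1-\nu)\,x(t-\tau)\,n(t-\tau),\tag{2}
$$

where

$$
\kappa=\frac{\alpha b_{\rm m}}r,\qquad q=\frac{p\beta}{\alpha b_{\rm m}(1-e_C/r)},\qquad \nu=\frac{r-e_D}{r-e_C}.
$$

Thus $q$ measures punishment, and $\nu=0$ means that harvesting exactly offsets intrinsic growth. For $\nu<q<1$ there is a coexistence fixed point with $x=(q-\nu)/(1-\nu)$ and $n=q$. This is the point that undergoes the Hopf bifurcation in [4].

For $|\nu|\le1$ and $0<q<1$, let $\mathcal K$ be the set of histories $[-\tau,0]\to[0,1]^2$ with Lipschitz constant at most $\kappa+2$. We use the maximum norm for vectors. The set $\mathcal K$ is compact and forward invariant. Let $S(t,\varepsilon)$ be the largest number of solutions starting in $\mathcal K$ that are pairwise more than $\varepsilon$ apart in the uniform norm on $[-\tau,t]$. The topological entropy is

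$$
h_{\rm top}=\lim_{\varepsilon\to0}\limsup_{t\to\infty}\frac1t\log S(t,\varepsilon).
$$

By chaos we mean $h_{\rm top}>0$.

## 3. Results

### 3.1. Chaos for every long delay

**Theorem 1.** *Let $0<\kappa_1<\kappa_2$. There is $q_0>0$ such that, whenever*

$$
\kappa_1\le\kappa\le\kappa_2,\qquad 0<q\le q_0,\qquad |\nu|\le q^3,\qquad \tau\ge q^{-3},\tag{3}
$$

*system (2) satisfies*

$$
\frac{q^{8/3}}{110}\le h_{\rm top}\le 6\kappa+21 .
$$

Neither bound depends on $\tau$, so the order of the entropy in the delay is determined.

To read this in the original parameters, fix any $N$, $R_{\rm m}$, $b_{\rm m}$ and $\alpha$. There are then constants $c,C>0$ with the following property. If $p\beta\le c$, $|r-e_D|\le c(p\beta)^3$ and the delay is at least $C(p\beta)^{-3}$, the entropy of (1) lies between $c(p\beta)^{8/3}$ and $C$.

### 3.2. Arbitrary sequences in the timing of cooperation

The lower bound comes from an explicit family of solutions. Put

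$$
s=(q/2)^{1/3},\qquad m=\lfloor s^8\tau\rfloor,\qquad \bar\omega=\frac{8/3+2s}5,\qquad T=\frac{\tau}{m+s\bar\omega}.\tag{4}
$$

Under (3) we have $T=s^{-8}(1+O(s))$. Here and below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\kappa_1$ and $\kappa_2$.

**Theorem 2.** *Assume (3), with $q_0$ sufficiently small. Choose any bits $w_{J,l}\in\{0,1\}$ for $J\ge1$ and $0\le l<m$. Then there are times $z_m<d_m<z_{m+1}<d_{m+1}<\cdots$ and a solution of (2) on $[z_m,\infty)$, with $n\ge s^8/2$, that has the following properties.*

1. *We have $x>1/2$ exactly on the intervals $(z_i,d_i)$. Moreover $z_i=iT+O(sT)$ and $d_i-z_i=O(sT)$.*
2. *The bits can be read from the crossing times:*
$$
\frac{z_{11Jm+l}+\tau-z_{(11J+1)m+l}}{sT}=\frac23\,w_{J,l}+O(s^{1/2}).\tag{5}
$$
3. *The time average of $n$ is $q$. The upper and lower time averages of $x$ are $\frac{16}{15}s+O(s^2)$.*

Each delay interval thus contains about $m$ pulses of cooperation, and $m$ free bits are realized every eleven delays. The mean resource equals its equilibrium value. The mean cooperation level is of order $q^{1/3}$, far above its equilibrium value of about $q$.

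### 3.3. The mechanism

This subsection is an informal guide. The proofs are in appendices A and B.

Without reinvestment, the resource decays like $1/t$ and reaches $s^8$ after a time $T$. A pulse of cooperation at resource level $n$ produces a level close to $\sqrt n$ one delay later. Repeated reinvestment therefore climbs the ladder

$$
s^8\to s^4\to s^2\to s\to s^{1/2}.
$$

The break-even level $q=2s^3$ lies between $s^4$ and $s^2$.

Pulse $i$ starts slightly less than one delay after pulse $i-m$. Write this advance as $sT\omega$. Successive advances create a staircase of resource levels inside the pulse, and the higher steps end the pulse.

Between the starts of consecutive pulses, the resource must have mean $q$. For three successive advances $\omega'',\omega',\omega$, one delay apart, this normally forces $\omega+\frac32\omega'=1$ to leading order. The exception occurs when $\omega''$ is almost zero. The step of height $s^2$ is then so short that the pulse outlasts it. The small length of this step can be tuned to satisfy the balance, and $\omega$ is left free. As a result, the blocks of advances $(0,1)$ and $(0,1,\frac23)$ can follow each other in any order.

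The $m$ pulses in a delay interval make these choices almost independently. Their positions could nevertheless drift until they collide. The two blocks have different mean advances, so we use some of the choices to steer each pulse and the rest to carry information.

## 4. Discussion

The two reinvestment rules of [4] differ by more than the stability of a fixed point. With a fixed contribution, $x$ solves a closed logistic equation. After one delay $x(t-\tau)$ is a function of $x(t)$, so the system becomes planar and cannot be chaotic. With a proportional contribution, under (3), the number of distinguishable solutions grows exponentially in time, at a rate bounded below independently of the delay. No third strategy, noise or external forcing is needed.

The result has three limitations. The threshold $q_0$ produced by the proof is very small, and we have not estimated it. The growth rate must be close to $e_D$. Finally, positive entropy does not imply a chaotic attractor, so typical solutions may still approach a regular cycle. By continuous dependence, solutions from open sets of initial histories do follow any of our pulse trains for any prescribed finite time. Whether model (1) also has attracting chaos remains open.

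## Appendix A. Pulse schedules and their trial orbits

Throughout the appendices, (3) holds and $s$ is sufficiently small. Recall that $q=2s^3$ and $|\nu|\le8s^9$. Put

$$
\ell=s^{-9/2},\qquad n_k=s^{8/2^k}\quad(0\le k\le4).
$$

A quantity is *negligible* if it is $O(s^j)$ for every $j$. We write $A\asymp B$ if $c\le A/B\le C$. No estimate depends on $\tau$ or $m$.

### A1. Schedules

An index $i\in\mathbb Z$ belongs to the *strand* $i\bmod m$ and to the *generation* $g(i)=\lfloor i/m\rfloor$. A *pattern* assigns a letter to each index so that every strand is a concatenation of the words $\mathsf{ab}$ and $\mathsf{abc}$. Each index receives an ideal value $Y_i^*\in\mathbb R^2$ as follows.

| word | $\mathsf a$ | $\mathsf b$ | $\mathsf c$ |
|---|---|---|---|
| $\mathsf{ab}$ | $(\frac12,1)$ | $(1,\frac12)$ | |
| $\mathsf{abc}$ | $(\frac12,1)$ | $(1,\frac76)$ | $(\frac23,\frac23)$ |

A *schedule* consists of a pattern, vectors $Y_i=(v_i,E_i)$ and real offsets $\zeta_i$ satisfying

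$$
|Y_i-Y_i^*|\le\tfrac1{10},\qquad|\zeta_i|\le20,\qquad\zeta_i-\zeta_{i-m}=\bar\omega-\omega_i.\tag{A.1}
$$

Here $\omega_i=2sv_i$ for the letter $\mathsf a$, and $\omega_i=v_i$ otherwise. The schedules with a given pattern form a convex set. Define

$$
z_i=iT+sT\zeta_{i+m},\qquad z_i^k=z_{i-km}+k\tau,
$$

$$
d_i=\begin{cases}z_i^2+2s^2TE_i&\text{for the letters }\mathsf a,\mathsf c,\\ z_i^3+2s^3TE_i&\text{for the letter }\mathsf b,\end{cases}\qquad d_i'=d_{i-m}+\tau .
$$

The superscript on $z_i^k$ is an index. By (4) and (A.1),

$$
z_i^{k+1}-z_i^k=sT\,\omega_{i+m-km}.\tag{A.2}
$$

This gives the following orderings.

| letter of $i-m$ | marked points of index $i$ |
|---|---|
| $\mathsf a$ | $z_i<z_i^1<z_i^2<z_i^3<d_i<d_i'$ |
| $\mathsf b$ | $z_i<z_i^1<z_i^2<d_i<z_i^3<z_i^4<d_i'$ |
| $\mathsf c$ | $z_i<z_i^1<z_i^2<d_i<z_i^3<d_i'$ |

The first unlisted $z_i^k$ lies beyond $d_i'$. We call $(z_i,d_i)$ a *pulse* and its endpoints *switching times*. The other marked points are *jumps*. Two facts follow directly from the definitions.

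**(S1)** The distance between consecutive marked points of one index is $s^jT$, with $j\in\{1,2,3\}$, times a linear function of at most two components of $Y$. This function has bounded coefficients and is at least $c$. In particular, these distances are at least $cs^{-5}\gg\ell$. Also
$$z_i^2-z_i\ge sT/2,\qquad z_i^5-z_i\le6sT,\qquad z_{i+1}-d_i'=T(1+O(s)).$$

**(S2)** If $\gamma$ is a jump, then $\gamma-\tau$ is a marked point. It is a switching time if $\gamma=z_i^1$ or $\gamma=d_i'$. Otherwise it is a jump inside a pulse.

The *staircase* $\bar n(t)$ equals $n_k$ on $[z_i^k,\min(z_i^{k+1},d_i'))$ for every jump $z_i^k$, and equals $n_0$ elsewhere. The *plateaus* are $Q_i^0=[z_i-sT,\,z_i^1-\ell]$ and, for every jump $z_i^k$,

$$
Q_i^k=[\,z_i^k+3k\ell,\ \min(z_i^{k+1},d_i')-\ell\,].
$$

For $k\ge1$, let $Q_i^{k+}$ be $Q_i^k$ extended by $\ell$ to the left. Then

$$
Q_i^{k+}-\tau\ \subset\ Q_{i-m}^{k-1}\cap[z_{i-m}+\ell,\ d_{i-m}-\ell].\tag{A.3}
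$$

### A2. Trial orbits

With $x=1/(1+e^{-u})$, the replicator equation reads $\dot u=\kappa(q-n)$. We first solve it separately around each switching time.

The *cell* of $z_i$ is $[d_{i-1}',z_i^2]$, and the cell of $d_i$ is $[z_i^2,d_i']$. Given a function $n$ and a switching time $\sigma$, put

$$
u_\sigma(t)=\kappa\int_\sigma^t(q-n).
$$

Let $u=u_\sigma$ on the cell of $\sigma$, except within distance $1$ of a cell endpoint $\gamma$. There let $u$ be the convex combination of the two adjacent functions $u_\sigma$, with weight $(t-\gamma+1)/2$ on the later one.

A *trial orbit* is a pair $(x,n)$ on $\mathbb R$ with $x=1/(1+e^{-u})$ and $s^8/2\le n\le1$, such that the resource equation in (2) holds and

$$
u>0\text{ exactly on the pulses},\qquad |u(t)|\ge\tfrac12\kappa q\,\operatorname{dist}(t,\text{switching times}).\tag{A.4}
$$

By (A.4), at distance at least $\ell$ from the switching times, $x$ differs negligibly from the indicator function of the pulses.

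**Lemma 1.** *Every schedule has a trial orbit. Every trial orbit has the following properties.*

(a) *On $[d_{i-1}'+2\ell,\,z_i^1-\ell]$, the input $f$ is negligible and $1/n\asymp t-d_{i-1}'$.*

(b) *On $Q_i^k$ we have $n=n_k(1+O(s))$ and $|(\log n)'|\le C/T$. For $k\ge1$ we also have $n\ge s^4/2$ and $|(\log f)'|\le C/T$ almost everywhere on $Q_i^{k+}$.*

(c) *The staircase approximates $n$ in the sense that*
$$
\int_{z_i}^{d_i}|n-\bar n|\le Cs^{1/2}\,qsT,\qquad\int_{z_i}^{z_{i+1}}|n-\bar n|\le Cs^{1/2}\,qT.
$$

**Proof.** *Step 1: a floor.* Suppose that $0\le f\le1-\nu$, and that $f\ge s^8/5$ on every interval $(z_i^1,d_i')$. These bounds hold whenever $f$ is formed from an $x$ satisfying (A.4) and a resource function with values in $[s^8/2,1]$.

The equation $\dot n=n(\nu-n)+f$ preserves $[0,1]$. On $(z_i^1,d_i')$ we have $\dot n\ge s^8/6$ whenever $n\le s^5$. This interval has length at least $sT/2$, so $n(d_i')\ge s^5$. We also have

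$$
(1/n)'=1-\nu/n-f/n^2\le1+|\nu|/n.\tag{A.5}
$$

Integrating from $d_i'$ to $d_{i+1}'$, and using $|\nu|T=O(s)$, gives

$$
n\ge n_0(1-Cs).\tag{A.6}
$$

*Step 2: the ladder.* Let $(x,n)$ be any pair on $\mathbb R$ satisfying (A.4), the resource equation and $s^8/2\le n\le1$. On $[d_{i-1}'+\ell,z_i^1-\ell]$ the input $f$ is negligible, so $(1/n)'=1+O(s)$. Hence

$$
1/n(t)\ge(1-Cs)(t-d_{i-1}'-\ell)\tag{A.7}
$$

on that interval.

We use the following comparison. For $s^4/2\le a\le1$, the equation $\dot n=n(\nu-n)+a^2$ has an equilibrium $a+O(s^9)$. It attracts nonnegative solutions at rate at least $a/2$, and $e^{-a\ell/2}$ is negligible. Thus $f\le a^2$ on $[t-\ell,t]$ implies $n(t)\le a(1+s)$. Likewise, $f\ge a^2$ there implies $n(t)\ge a(1-s)$.

Since $n_k^2=n_{k-1}$, induction on $k\le4$ gives

$$
n\le n_k(1+Cs)\quad\text{on }[z_i^{k+1}-10sT+k\ell,\ z_i^{k+1}-\ell]\quad(k\ge0),\tag{A.8}
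$$

$$
n\ge n_k(1-Cs)\quad\text{on }[z_i^k+(k+1)\ell,\ d_i'-\ell]\quad(k\ge1).\tag{A.9}
$$

The induction for (A.8) starts from (A.7) and uses $x\le1$. The induction for (A.9) starts from (A.6) and uses that $1-x(t-\tau)$ is negligible on $[z_i^1+\ell,d_i'-\ell]$. The interval in (A.8) contains $[z_i-sT,z_i^{k+1}-\ell]$. This proves the statements about the size of $n$ in (b).

By (A.9), $n(d_{i-1}'-\ell)\ge s/2$. By (A.5), $(1/n)'\le2$ everywhere. Together with (A.7), this proves (a).

For (c), note that $\bar n$ has integral $O(qsT)$ over $[z_i,d_i]$ and $O(qT)$ over $[z_i,z_{i+1}]$. The plateaus contribute $O(s)$ times these amounts. The rest of $[z_i,d_i]$ has length $O(\ell)$, and there $n,\bar n\le2s$. It contributes $O(s\ell)=O(s^{1/2}qsT)$. The rest of $[z_i,z_{i+1}]$ contributes $O(\ell+\log T)=O(s^{1/2}qT)$, by (a).

*Step 3: existence.* Write $u_\sigma(t)=\kappa(t-\sigma)\mu_\sigma(t)$, where $\mu_\sigma(t)$ is the mean of $q-n$ between $\sigma$ and $t$. Temporarily replace $\mu_\sigma$ by $\max(\mu_\sigma,q/2)$ if $\sigma=z_i$, and by $\min(\mu_\sigma,-q/2)$ if $\sigma=d_i$. With this truncation, (A.4) holds for every $n$.

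Let $\mathcal C$ be the set of $2$-Lipschitz functions $\mathbb R\to[s^8/2,1]$. It is convex, and it is compact under locally uniform convergence. From a function in $\mathcal C$, form the truncated $u$, then $x$, and then $f$. Solve $\dot n=n(\nu-n)+f$ from the value $1$ at initial times tending to $-\infty$. By Step 1, a subsequence converges to a solution in $\mathcal C$.

The difference of two solutions $n,\tilde n\in\mathcal C$ obeys a linear equation with damping $n+\tilde n-\nu\ge s^8/2$, forced by the difference of their inputs. The solution in $\mathcal C$ is therefore unique and depends continuously on $f$. The Schauder–Tychonoff theorem gives a fixed point of this map of $\mathcal C$, and Step 2 applies to it.

We check that the truncation is inactive on each cell enlarged by $1$.

- Let $\sigma=z_i$. On $[d_{i-1}'+2\ell,z_i^2-\ell]$ we have $n\le2s^4$. The two remaining end pieces add $O(\ell/T)$ and $O(s^2\ell/(sT))$ to the mean of $n$ between $\sigma$ and $t$. This mean is therefore $O(s^{7/2})<q/2$.
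- Let $\sigma=d_i$. By (A.9) and (S1), $n\ge s^2/2$ on at least half of the interval between $\sigma$ and $t$. The mean of $n$ is therefore at least $s^2/4>3q/2$.

The fixed point is thus a trial orbit.

*Step 4: derivatives.* For any trial orbit, $|u'|\le CT$, and $G=(\log n)'$ satisfies $|G|\le Cs^{-8}$. On $Q_i^0$ we have $G=\nu-n+f/n=O(1/T)$.

Suppose this bound holds on the plateaus of level $k-1$. By (A.3) and $(\log x)'=(1-x)u'$, we get $|(\log f)'|\le C/T$ on $Q_i^{k+}$. Moreover,

$$
G'=-nG+(f/n)\big((\log f)'-G\big).
$$

Any excess of $|G|$ over $C/T$ therefore decays at rate at least $s^4/2$ on $Q_i^{k+}$, and it is negligible on $Q_i^k$. This completes (b). ∎

### A3. The balance conditions

For a trial orbit define

$$
B_i=\left(\frac1{qsT}\int_{z_i}^{d_i}(q-n),\ \ \frac1{qT}\int_{z_{i+m}}^{z_{i+m+1}}(q-n)\right).
$$

If $B_i=0$ for all $i\ge0$, then all the functions $u_\sigma$ with $\sigma\ge z_m$ coincide. The trial orbit then solves (2) on $[z_m,\infty)$.

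First replace $n$ by $\bar n$. Both integrals can be read off from (A.2). For the second, note that a step of height $n_k$ in pulse $i$ reappears one delay later with the same length and with height $n_{k+1}$. On the rest of $[z_{i+m},z_{i+m+1}]$ the height is $n_0$.

Number the letters of a word $1,2,3$, and put $v_3=0$ for the word $\mathsf{ab}$. The leading terms $B_i^0$ are

$$
\begin{aligned}
\mathsf a:&\quad(v_2-E_1,\ \ 1-E_1),\\
\mathsf b:&\quad(v_3+v_2-v_1-E_2,\ \ 1-\tfrac12v_2-v_1),\\
\mathsf c:&\quad(v_3-E_3,\ \ 1-\tfrac12v_3-E_3).
\end{aligned}\tag{A.10}
$$

The omitted terms form an affine function of boundedly many $Y_k$ and $\zeta_k$ with $k\le i+3m$. All its coefficients are $O(s^{1/2})$.

For each word, $B^0=0$ is a square linear system. Solving successively for $E_1,v_2,v_1$, then for $v_3,E_3$ if present, and then for $E_2$, shows that its unique solution is $Y^*$. On each word we therefore have

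$$
B^0=\mathbf L\,(Y-Y^*),\tag{A.11}
$$

where $\mathbf L$ is one of two fixed invertible matrices.

Put $\Delta_i=B_i-B_i^0$. By Lemma 1(c),

$$
|\Delta_i|\le Cs^{1/2}.\tag{A.12}
$$

Small errors could still accumulate in the offsets over infinitely many generations. To prevent this we need a Lipschitz estimate.

**Proposition 1.** *Suppose that two schedules have the same letters at all indices $k\le i+3m$, and that*

$$
D=\sup_{k\le i+3m}\big(|Y_k-\tilde Y_k|+|\zeta_k-\tilde\zeta_k|\big)\le s^8.
$$

*Then any trial orbits of these schedules satisfy $|\Delta_i-\tilde\Delta_i|\le Cs^{1/2}D$.*

Taking $D=0$ shows that $\Delta_i$ is determined by the schedule up to index $i+3m$. If the two patterns agree everywhere, the restriction $D\le s^8$ can be dropped by subdividing the segment between the schedules.

**Proof.** We work on $t\le t_*=z_{i+m+1}$, where the marked points of the two schedules correspond.

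Within $30\ell$ of each marked point $\gamma$, let $\xi(t)$ equal its displacement $\tilde\gamma-\gamma$. Interpolate linearly in between. By (S1),

$$
|\xi|\le CsTD\le1,\qquad|\xi'|\le CD,\qquad|\xi'|\le CsD\ \text{ on each }[d_{k-1}',z_k].\tag{A.13}
$$

Put $\theta(t)=t+\xi(t)$ and $\hat n=\tilde n\circ\theta$. Define $\hat x$, $\hat u$ and $\hat f$ in the same way. Let

$$
\varphi=\log(\hat n/n),\qquad\eta=\log(\hat f/f),\qquad M=\sup_{t\le t_*}|\varphi|<\infty,\qquad H=s(D+M).
$$

Then

$$
\varphi'=-(\hat n-n)+\Big(\frac{\hat f}{\hat n}-\frac fn\Big)+\xi'\,(\log\tilde n)'\circ\theta,\tag{A.14}
$$

$$
\eta(t)=\varphi(t-\tau)+\log\frac{\hat x}{x}(t-\tau)+\eta_0(t),\qquad\eta_0(t)=\log\frac{\tilde f(t+\xi(t))}{\tilde f(t+\xi(t-\tau))}.\tag{A.15}
$$

By (S2), $\eta_0=0$ within $30\ell$ of every jump.

Call a term *harmless* if it is at most $D+M$ times a negligible quantity. The map $\theta$ preserves cells and interpolation weights, and

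$$
\tilde u_{\tilde\sigma}(\theta(t))=\kappa\int_\sigma^t(q-\hat n)(1+\xi').
$$

Hence $|\hat u-u|\le CT(D+M)$ for $t\le t_*-\tau$. Since $|(\log\tilde f)'|\le Cs^{-8}$, it follows that $|\eta|\le Cs^{-15}(D+M)$. These crude bounds have two consequences.

- Inside a pulse, at distance at least $\ell$ from its ends, $\log(\hat x/x)$ is harmless.
- Where $f$ and $\hat f$ are both negligible, $\hat f/\hat n^j-f/n^j$ is harmless for $j=1,2$.

The middle term of (A.14) has the sign of $\eta-\varphi$. Suppose that at each point of an interval either $|\eta|\le H_1$, or $f$ and $\hat f$ are both negligible. Then, wherever $|\varphi|>H_1$ in this interval,

$$
|\varphi|'\le-\min(n,\hat n)|\varphi|+|\xi'\,(\log\tilde n)'\circ\theta|+\text{harmless}.\tag{A.16}
$$

*Step 1: between pulses.* Let $\gamma=d_{k-1}'$ and $\gamma+20\ell\le t\le\min(z_k^1-\ell,t_*)$. By (A.5), the function $\rho=1/\hat n-1/n$ satisfies

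$$
\rho'=-\nu\rho+O(|\xi'|)+\text{harmless}.
$$

By (A.13) and $z_k^1-z_k=O(sT)$, we have $\int_\gamma^t|\xi'|\le CsD(t-\gamma)$. By Lemma 1(a), $|\rho|$ is comparable to $(t-\gamma)|\varphi|$. Since $|\nu|T\le1$, integration gives

$$
|\varphi(t)|\le\frac{C\ell}{t-\gamma}\,|\varphi(\gamma+20\ell)|+CH.\tag{A.17}
$$

In particular $|\varphi|\le CH$ on $Q_k^0$, because $\ell/T\le s$.

*Step 2: plateaus.* Suppose $|\varphi|\le CH$ on the plateaus of level $j-1$. On $Q_k^{j+}$, the first two terms of (A.15) are $O(H)$ by (A.3). The third vanishes near jumps. Elsewhere it is at most $(C/T)\,sTD$, by Lemma 1(b) and (A.13). Thus $|\eta|\le CH$.

In (A.16) the damping is at least $s^4/2$, and the term containing $\xi'$ is $O(D/T)$. Consequently, on $Q_k^j$,

$$
|\varphi|\le CH+Me^{-s^4\ell/2}+Cs^4D\le CH.
$$

After at most four steps, this bound holds on all plateaus.

*Step 3: switching times.* Let $\sigma<t_*$ be a switching time. The interval $|t-\sigma|\le20\ell$ lies in a plateau, of some level $j$, and $\xi$ is constant on it. There $u$ and $\hat u$ have the same sign, and both have size comparable to $|q-n_j||t-\sigma|$. Since $n_j\le C|q-n_j|$, Step 2 gives

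$$
|\hat u-u|\le CH|u|.
$$

If $u\ge0$, then $|\log(\hat x/x)|\le CHue^{-cu}\le CH$. If $-s^{-1/4}\le u\le0$, then $|\log(\hat x/x)|\le Cs^{-1/4}H$. If $u<-s^{-1/4}$, then both $x$ and $\hat x$ are negligible.

*Step 4: jumps.* Consider $[\gamma-20\ell,\gamma+20\ell]$ for a jump $\gamma$. On this interval $\xi'=\eta_0=0$, and its left endpoint lies in a plateau.

If $\gamma-\tau$ is a switching time, Steps 2 and 3 allow us to use (A.16) with $H_1=Cs^{-1/4}H$. This gives $|\varphi|\le Cs^{-1/4}H$ on the interval. For $\gamma=z_k^j$ with $j=2,3,4$, the same bound follows by induction on $j$, using (S2), (A.15) and (A.16).

*Step 5: conclusion.* All remaining times are covered by (A.17), whose initial value has now been bounded in Step 4. Thus $M\le Cs^{3/4}(D+M)$, and so $M\le Cs^{3/4}D$.

Let $I$ be either of the intervals in the definition of $B_i$. The map $\theta$ carries one staircase to the other. The integral of $n-\bar n$ over $I$ therefore differs from its counterpart for the second schedule by

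$$
\int_I(\hat n-n)+\int_I(\hat n-\bar n)\,\xi'.
$$

Divide by the normalization used in $B_i$. The first term is then $O(M)$. The second is $O(s^{1/2}D)$, by (A.13) and Lemma 1(c) for the second schedule. The affine terms omitted from (A.10) also change by $O(s^{1/2}D)$. ∎

## Appendix B. Proofs of the theorems

### B1. Steering the pulses: proof of Theorem 2

At the ideal values, $\omega$ equals $s$, $1$ and $\frac23$ for the letters $\mathsf a$, $\mathsf b$ and $\mathsf c$. By (A.1), the offset of a strand then changes as follows.

| string | role | change of $\zeta$ |
|---|---|---|
| $\mathsf{ababc}$ | bit $0$, and filler | $0$ |
| $\mathsf{abcab}$ | bit $1$ | $0$ |
| $\mathsf{ababab}$ | steer up | $\frac15+O(s)$ |
| $\mathsf{abcabc}$ | steer down | $-\frac2{15}+O(s)$ |

*Block* $J$ consists of the generations $11J,\dots,11J+10$. In this block, strand $l$ will carry the string for $w_{J,l}$ followed by a steering string. Set $w_{0,l}=0$.

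We construct schedules $\mathcal S_J$, for $J\ge0$, with the following properties.

1. Outside blocks $0,\dots,J-1$, each strand repeats the filler and $Y=Y^*$. In generation $-1$ we have $\zeta=0$.
2. We have $B_i=0$ in blocks $0,\dots,J-1$.
3. We have $|\zeta|\le1$ in generation $11J-1$.

The pure filler is $\mathcal S_0$. Given $\mathcal S_J$, insert block $J$ with its ideal values, and resume the filler after it. In each strand, steer up if its offset in generation $11J-1$ is at most $0$, and steer down otherwise. Call the resulting values $Y^0$. By the table, the provisional offsets in generation $11J+10$ have modulus at most $9/10$.

We now correct $Y$ in blocks $0,\dots,J$. The offsets are always determined from $Y$ by (A.1) and their zero values in generation $-1$. By (A.11), the equations $B_i=0$ in these blocks are equivalent to

$$
Y=\Psi(Y):=Y^*-\mathbf L^{-1}\Delta(Y),
$$

applied word by word.

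A word spans at most three generations. By (A.12) and Proposition 1, there is $\delta=Cs^{1/2}$, independent of $J$, such that on schedules with this pattern

$$
|\Psi_i(Y)-Y_i^*|\le\delta,\qquad|\Psi_i(Y)-\Psi_i(\tilde Y)|\le\delta\sup_{g(k)\le g(i)+5}\big(|Y_k-\tilde Y_k|+|\zeta_k-\tilde\zeta_k|\big).\tag{B.1}
$$

For a correction $Z$ supported in blocks $0,\dots,J$, use the norm

$$
\|Z\|=\max_i2^{\,11(J+1)-g(i)}|Z_i|.
$$

Such a correction changes the offsets in generation $g$ by at most

$$
\min\big(1,\ 2^{\,g+1-11(J+1)}\big)\,\|Z\|.\tag{B.2}
$$

By (B.1), the Lipschitz constant of $\Psi$ in this norm is at most $3\cdot2^5\delta\le\frac12$.

For $g(i)\le11J-6$, the value $\Psi_i(Y^0)$ depends only on data shared with $\mathcal S_J$, so it equals $Y_i^0$. For the other indices, $|\Psi_i(Y^0)-Y_i^0|\le2\delta$. Thus $\|\Psi(Y^0)-Y^0\|\le2^{17}\delta$. The contraction principle gives a fixed point in the ball $\|Y-Y^0\|\le2^{18}\delta$, provided that every point of this ball is a schedule.

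We verify this inductively, using that all earlier corrections lay in the corresponding balls. On the ball,

$$
|Y_i-Y_i^*|\le(1+2^{18})\delta\le\tfrac1{10}.
$$

When a block is inserted, the provisional offsets in it and in the following filler have modulus at most $17$. Indeed, they start from modulus at most $1$, change by less than $1$ per generation, and have period five in the filler. By (B.2), the current and all later corrections together change an offset in that block by at most $2^{19}\delta$. The current correction changes the offsets in the following filler by at most $2^{18}\delta$. The offsets in negative generations never change and have modulus at most $5$. Hence $|\zeta_i|\le18$ throughout, as required.

The fixed point defines $\mathcal S_{J+1}$. Property 3 holds because $9/10+2^{18}\delta\le1$.

At each fixed index the corrections decrease geometrically in $J$. The schedules $\mathcal S_J$ therefore converge, index by index, to a schedule with $|Y_i-Y_i^*|\le\delta$. By Proposition 1 the limit has $B_i=0$ for all $i\ge0$. Its trial orbit solves (2) on $[z_m,\infty)$.

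Statement 1 of the theorem follows from (A.1), (S1) and (A.4).

By (A.2), the left side of (5) equals $\omega_i$ with $i=(11J+2)m+l$. This index carries the third letter of the string for $w_{J,l}$. That letter is $\mathsf a$ for bit $0$ and $\mathsf c$ for bit $1$, which proves statement 2.

Since $u$ is bounded and $\dot u=\kappa(q-n)$, the mean of $n$ is $q$. By (A.4) and (A.2),

$$
\int_{z_i}^{z_{i+1}}x=d_i-z_i+O(1/q)=sT(\omega_{i+m}+\omega_i)+O(s^2T).
$$

The offsets are bounded, so $\omega_i$ has mean $\bar\omega=\frac8{15}+O(s)$. This proves statement 3. ∎

### B2. Counting solutions: proof of Theorem 1

*Lower bound.* Fix $J_0$. Vary the bits with $1\le J\le J_0$, and set all others to zero. This gives $2^{mJ_0}$ solutions whose histories at time $3\tau$ lie in $\mathcal K$.

Take two of them. By (5), after exchanging them if necessary, there is an index $i$ with

$$
\tilde z_i-z_i\ge sT/4,\qquad 10\tau\le z_i\le(11J_0+3)\tau.
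$$

We have $x(z_i)=1/2$. The time $z_i$ lies between $\tilde d_{i-1}$ and $\tilde z_i$, at distance at least $sT/4$ from both. By (A.4), $\tilde x(z_i)<1/4$. Therefore $S(11J_0\tau,1/4)\ge2^{mJ_0}$. Letting $J_0\to\infty$ gives

$$
h_{\rm top}\ge\frac{m\log2}{11\tau}=\frac{\log2}{11\cdot2^{8/3}}\,q^{8/3}\,(1+O(s))\ge\frac{q^{8/3}}{110}.
$$

*Upper bound.* On the unit square, the right side of (2) has Lipschitz constant at most $L=2\kappa+7$ as a function of the present and delayed states.

Suppose a family of solutions has diameter at most $\varepsilon$ on $[-\tau,t]$ and at most $\varepsilon/2$ at time $t$. Its diameter $d$ on $[t,t+1/(2L)]$ satisfies

$$
d\le\frac\varepsilon2+\frac12\max(d,\varepsilon),
$$

so $d\le\varepsilon$. The family can be split into four subfamilies of diameter at most $\varepsilon/2$ at time $t+1/(2L)$.

Start from a finite cover of $\mathcal K$ by sets of diameter at most $\varepsilon/2$, and repeat this step. It follows that $S(t,\varepsilon)\le A\cdot4^{2Lt}$, with $A$ independent of $t$. Hence $h_{\rm top}\le2L\log4\le6\kappa+21$. ∎
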